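Claude

*Autonomous unpublished manuscript*

*Article*

# The Minimax Cost of an Unknown Mean in Covariance Estimation for Sparse Functional and Longitudinal Data

**Abstract:** Covariance estimation for functional and longitudinal data begins by removing an unknown mean function. The mean cancels on a common grid, but its effect under sparse random sampling has been an open question. We determine this effect up to logarithmic factors. Each of $N$ subjects is observed a fixed number $T\ge2$ of times. The mean is Hölder of order $\alpha\le1$ in $d$ variables, namely time and possibly covariates, and the covariance surface has $L^2$-smoothness $s\ge1$. The sampling locations of a subject have an unknown joint density, assumed only to be bounded above and below. With $\beta=\alpha/d$, the minimax integrated squared error is the known-mean rate $N^{-s/(s+1)}$ when $\beta\ge s/(4s+4)$. Otherwise it is
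$$N^{-2s\beta(3-4\beta)/(s+2\beta)}+N^{-6\beta/(1+2\beta)}.$$
The upper bound holds for sub-Gaussian data and is attained by an estimator that learns the directions of its own bias. The lower bound holds already for Gaussian mixed models. Below the threshold, a Hölder covariance surface can be estimated polynomially faster in integrated error than at a fixed interior off-diagonal point. If the locations within a subject are independent, a bounded mean of any roughness leaves the known-mean rate unchanged.

**Keywords:** covariance function; functional linear mixed model; longitudinal data analysis; minimax rate; random design

**MSC:** 62G05; 62G20; 62R10

## 1. Introduction

Functional Data Analysis (FDA) describes a sample of curves through a mean function and a covariance function. Functional Principal Components Analysis (FPCA) and the Functional Linear Mixed Model (FLMM) both rely on the covariance to predict individual trajectories. Both must therefore separate it from the mean.

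This separation can be difficult when subjects are observed at different locations. Suppose that the mean contains irregular calendar effects, and that a subject who visits on a day with a high mean tends to return on another such day. Any calendar effect left in the residuals then resembles a random effect. The same difficulty arises when the mean depends on several covariates that are correlated across visits.

Ran and Yang [1] studied an FLMM for balanced data that gives the mean a larger basis than the individual deviations. They concluded from their bounds that precise estimation of variance components requires consistent estimation of the mean and the trajectories, and they left sparse, unbalanced data for future work. Berger and Holzmann [2] (Remark 6) noted that the mean cancels from their covariance estimator on a common grid. They also pointed out that its precise effect under asynchronous sampling appeared not to have been investigated.

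The classical bounds for sparse data [3–5] use smoothness conditions under which the mean is easy to estimate. Yan and Yao [6] (Theorems 2.1 and 2.2) recently obtained the minimax covariance rate over bivariate smoothness classes when the mean is zero. For fixed $T$, that rate is $N^{-s/(s+1)}$.

The closest results on a rough mean concern variance estimation from $n$ independent observations. Wang et al. [7] showed that, on an equispaced design, an $\alpha$-Hölder mean adds $n^{-4\alpha}$ to the squared risk. Shen et al. [8] found a faster rate under random design by using unusually close pairs of observations. Their rate is the same for pointwise and integrated loss. See Aronow and Lopatto [9] for recent work under rough random designs.

In this paper, we solve the corresponding problem for the covariance function, with fixed $T$ and up to logarithmic factors. There are three findings.

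1. If the locations of a subject are independent, a bounded mean has no effect on the rate, even over a class in which the mean cannot be estimated.
2. If they have an arbitrary joint density bounded above and below, the minimax exponent has up to three regimes. In the middle regime it involves the square of the smoothness of the mean.
3. In that setting, whenever the mean affects the exponent, a Hölder surface is polynomially easier to estimate as a whole than at one interior off-diagonal point. This gap has no counterpart in [8].

Several ingredients have precedents. Differencing close observations follows [8], and subtracting independent undersmoothed fits is related to Newey and Robins [10]. Lower bounds that perturb several nuisance functions jointly appear in Robins et al. [11]. A Gaussian field driving both locations and responses is the preferential sampling device of Diggle et al. [12]. To our knowledge, the spectral removal of bias in Section 3.1 and the resulting exponent are new.

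Section 2 describes the model. Section 3 presents the estimator and the theorems, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Preliminary

### 2.1. Settings

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The orthogonal projection onto a subspace $\mathcal E$ is $\Pi_{\mathcal E}$. Total variation distance is denoted by TV.

Put $\ell=\log N$. The relation $a\lesssim b$ means $a\le cb$, and $a\lessapprox b$ means $a\le c\,\ell^{c}b$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Constants depend only on $T,d,\alpha,s$ and the constant $c_0$ of Section 3.2. Throughout, $N$ is sufficiently large.

### 2.2. Functional Data Model

We observe locations $x_{ij}\in[0,1]^d$ and responses
$$Y_{ij}=\mu(x_{ij})+U_i(t_{ij})+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le T,\tag{1}$$
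where $T\ge2$ is fixed. The time $t_{ij}$ is the first coordinate of $x_{ij}$, and any other coordinates are covariates. The case $d=1$ is the usual model for sparse functional data.

The curves $U_i$ are centered, and the target is
$$C(t,t')=\mathrm E\{U_i(t)U_i(t')\}.$$
The vector $(x_{i1},\dots,x_{iT})$ has an unknown density $g$. Visits need not be labeled in chronological order.

### 2.3. Basis Expansion

Let $p=\lceil s\rceil$, and divide $[0,1]^2$ into $K^2$ equal squares. On each square, take the normalized tensor Legendre polynomials of degree less than $p$ in each variable. Collect these orthonormal functions in a vector $\Psi(t,t')\in\mathbb R^D$. Then $D=p^2K^2$ and $\|\Psi\|\lesssim K$.

Let $C_K=\Psi^\top b$ be the $L^2$ projection of $C$ onto this basis, and put $\Psi_i=\Psi(t_{i1},t_{i2})$.

Each coordinate of $\Psi$ belongs to one square $Q_1\times Q_2$. For $v\in\{1,2\}$, we call a $D\times D$ matrix *$v$-diagonal* if an entry vanishes whenever the squares of its two indices have different sides $Q_v$.

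## 3. Optimal Estimation of the Covariance Function

Let $\alpha$ be the Hölder exponent of the mean, and put
$$\beta=\frac{\alpha}{d},\qquad \beta_1=\frac{s}{4(s+1)}.$$

### 3.1. Estimating Procedure

We describe the estimator for $\beta\le\beta_1$. For a smoother mean, it is run with $\beta_1$ in place of $\beta$.

For a dyadic number $h=2^{-m}$, the *$h$-cells* are the boxes of volume $h$ obtained by halving the coordinates of $[0,1]^d$ in rotation. These partitions are nested, and the sides of an $h$-cell are at most $2h^{1/d}$. Let $h_0$ be the smallest dyadic number that is at least $\ell^2/N$. The tuning parameters are $K$ and a dyadic $h_*$ satisfying
$$K^2N^{4\beta-2}\le h_*\le h_0.\tag{2}$$
Below, $h$ and $u$ range over the dyadic numbers in $[h_*,h_0]$.

**The first step removes the coarse part of the mean.** Keep $\lfloor N/2\rfloor$ subjects in reserve. From the others, form four disjoint groups whose sizes are independent Poisson variables with mean $\lambda=N/(100c_0^2)$.

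For each subject $i$ in these groups and $j=1,2$, take the next unused reserve subject whose first location lies in the $h_0$-cell of $x_{ij}$. Subtract that subject's first response from $Y_{ij}$, and call the result $Z_{ij}$.

**The second step matches one visit more closely.** Fix $h$ and $v\in\{1,2\}$, and put $\bar v=3-v$. Consider the $h$-cells that contain the $v$th location of a subject from group 1 and of a subject from group 2. In each such cell, take the first such subjects, $i$ and $i'$.

With $n_h=\min(1,\lambda h)^2/h$ and sums over these pairs, define
$$\hat A_{hv}=\frac1{n_h}\sum\Psi_i\Psi_i^\top,\qquad 
\hat b_{hv}=\hat A_{hv}^{-1}\frac1{n_h}\sum\Psi_i\,Z_{i\bar v}(Z_{iv}-Z_{i'v}).\tag{3}$$
A smaller $h$ reduces the bias but leaves fewer pairs.

**The third step learns the directions of the bias.** Match groups 3 and 4 in the same way. Let $\tilde A_{hv}$ be their version of $\hat A_{hv}$, and compute
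$$\hat G_{hv}=\frac1{2n_h}\sum Z_{i\bar v}Z_{i'\bar v}\,(\Psi_i\Psi_{i'}^\top+\Psi_{i'}\Psi_i^\top).\tag{4}$$
This statistic multiplies the *unmatched* residuals of two different subjects. Its expectation involves the mean and the design, but not $C$.

Let $\mathcal K_v$ be the compact convex set of matrices $G$ such that $0\preceq G\preceq B$ for some $v$-diagonal $B$ with entries bounded in absolute value by $\ell h_0^{2\beta}/K$. Let $\tilde G_{hv}$ be a closest point of $\mathcal K_v$ to $\hat G_{hv}$ in operator norm. Finding it is a semidefinite program. Set
$$H_{hv}=\tilde A_{hv}^{-1}\Big(\sum_{h_*\le u<h}u^{2\beta}\tilde G_{uv}\Big)\tilde A_{hv}^{-1},\qquad \tau=(h_0h_*)^{2\beta}.\tag{5}$$
Let $P_{hv}$ project onto the eigenvectors of $H_{hv}$ with eigenvalues above $\tau$.

We will show that the bias of $\hat b_{hv}$ lies close to the range of $P_{hv}$, and that the ranges for $v=1$ and $v=2$ have few directions nearly in common. Only those few directions require closer matching.

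**The fourth step combines the scales.** Define
$$m_0=\log_2(h_0/h_*),\qquad m_{k+1}=\lfloor4\beta m_k\rfloor,\qquad h_k=2^{m_k}h_*,$$
and let $J$ be the first index with $m_J=0$. Since $4\beta<1$, we have $J=O(\log\log N)$.

Start from $b^{[-1]}=0$ and $\mathcal D_{-1}=\mathbb R^D$. For $k=0,\dots,J$, put
$$M_k=2I-P_{h_k1}-P_{h_k2}.$$
Diagonalize $\Pi_{\mathcal D_{k-1}}M_k\Pi_{\mathcal D_{k-1}}$ as an operator on $\mathcal D_{k-1}$. Let $\mathcal D_k$ be spanned by the eigenvectors with eigenvalues below $1/16$, and let $\mathcal E_k$ be spanned by the others. With $\Lambda_k$ the pseudoinverse of $\Pi_{\mathcal E_k}M_k\Pi_{\mathcal E_k}$, update
$$b^{[k]}=b^{[k-1]}+\Lambda_k\sum_{v=1}^2(I-P_{h_kv})\big(\hat b_{h_kv}-b^{[k-1]}\big).\tag{6}$$

The estimator $\hat C$ is $\Psi^\top b^{[J]}$ truncated to $[-c_0,c_0]$. We set $\hat C=0$ if the subjects run out or a required inverse does not exist.

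### 3.2. Regularity Assumptions

Fix $c_0\ge2$, $0<\alpha\le1$ and $s\ge1$.

**Assumption 1** (Sub-Gaussian curves and errors). *The location vectors, the curves $U_i$ and the errors $\varepsilon_{ij}$ form three mutually independent IID families. The curves and errors are centered, with $\mathrm E\exp\{U_i(t)^2/c_0\}\le2$ for all $t$ and $\mathrm E\exp(\varepsilon_{ij}^2/c_0)\le2$.*

**Assumption 2** (Sampling locations). *The joint density satisfies $c_0^{-1}\le g\le c_0$.*

**Assumption 3** (Mean function). *We have $|\mu|\le c_0$ and $|\mu(x)-\mu(x')|\le c_0\|x-x'\|_\infty^\alpha$.*

**Assumption 4** (Approximation error of covariance function). *For every $K\ge1$, $\|C-C_K\|_{L^2}\le c_0K^{-s}$.*

Let $\mathcal P$ be the class of models satisfying Assumptions 1–4. Assumption 1 implies $|C|\le c_0$. Assumption 2 permits dependence between visits and imposes no smoothness on $g$. Assumption 4 is the approximation condition of [6] for our basis. With a suitable constant, it holds on Sobolev and Hölder balls of order $s$ on $[0,1]^2$.

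### 3.3. Large Sample Property

The first theorem is an elementary benchmark.

**Theorem 1.** *Let $\mathcal P_{\rm ind}$ consist of the models that satisfy Assumptions 1, 2 and 4, in which $x_{i1},\dots,x_{iT}$ are independent and $\mu$ is any measurable function with $|\mu|\le c_0$. Then*
$$\inf_{\tilde C}\sup_{\mathcal P_{\rm ind}}\mathrm E\|\tilde C-C\|_{L^2}^2\asymp N^{-s/(s+1)}.$$
*The lower bound holds even if $\mu=0$ and $g=1$ are known.*

Neither the mean nor an individual trajectory can be estimated uniformly consistently over $\mathcal P_{\rm ind}$. Their consistency is therefore not a prerequisite for optimal covariance estimation.

For dependent visits, define
$$\varrho=\begin{cases}
\dfrac{s}{s+1}, & \beta\ge\beta_1,\\[3mm]
\dfrac{2s\beta(3-4\beta)}{s+2\beta}, & \dfrac{s-3}{4s}\le\beta<\beta_1,\\[3mm]
\dfrac{6\beta}{1+2\beta}, & \beta<\dfrac{s-3}{4s}.
\end{cases}\tag{7}$$
The last case occurs only if $s>3$. For $\beta\le\beta_1$, direct comparison shows that $\varrho$ is the minimum of the three expressions.

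**Theorem 2.** *With the tuning parameters of Section 3.4,*
$$\sup_{\mathcal P}\mathrm E\|\hat C-C\|_{L^2}^2\lessapprox N^{-\varrho}.$$

**Theorem 3.** *Conversely,*
$$\inf_{\tilde C}\sup_{\mathcal P}\mathrm E\|\tilde C-C\|_{L^2}^2\gtrapprox N^{-\varrho}.$$
*This remains true if the curves are Gaussian, the errors are $\mathcal N(0,1/2)$, and $g$ is exchangeable.*

Theorems 2 and 3 are the main result. In particular, the known-mean exponent is attainable over $\mathcal P$ if and only if $\beta\ge\beta_1$.

For the last theorem, let $\mathcal P_H$ be obtained by replacing Assumption 4 with a Hölder condition of order $s$. That is, the derivatives of $C$ up to order $p-1$ are bounded by $c_0$, and those of order $p-1$ are Hölder with exponent $s-p+1$ and constant $c_0$.

**Theorem 4.** *For fixed distinct $t,t'\in(0,1)$,*
$$N^{-\varrho_0}\lessapprox\inf_{\tilde C}\sup_{\mathcal P_H}\mathrm E\{\tilde C(t,t')-C(t,t')\}^2\lessapprox N^{-\varrho_0},$$
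*where*
$$\varrho_0=\min\Big\{\frac{s}{s+1},\ \frac{6s\beta}{s+2\beta+2s\beta}\Big\}.$$
*If $\beta<\beta_1$, then $\varrho_0<\varrho$.*

Theorem 2 also applies to $\mathcal P_H$, after enlarging $c_0$. The polynomial gap between pointwise and integrated risk therefore occurs within a single class.

For example, take $s=2$ and a Lipschitz mean in $d=10$ variables. The known-mean exponent is $2/3$, whereas $\varrho=26/55$ and $\varrho_0=6/13$.

### 3.4. Tuning Parameter Selection

For $\beta\le\beta_1$, take $K=\lceil N^{\varrho/(2s)}\rceil$. Let $h_*$ be the smallest dyadic number with
$$h_*\ge\max\big\{K^2N^{4\beta-2},\ N^{-(2-2\beta)/(1+2\beta)}\big\}.\tag{8}$$
Since $K^2\lesssim N^{1/(s+1)}\le N^{1-4\beta}$, both terms are $O(1/N)$. Hence (2) holds.

The first term in (8) provides enough pairs to learn the bias directions. The second provides enough pairs to estimate the few directions that remain. They give the second and third exponents in (7), respectively.

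## 4. Discussion

The cost of an unknown mean depends on how visits are related. Independent visits allow the mean to be canceled by recombining observations across subjects. Unknown dependence allows its fine structure to imitate a random effect.

That imitation is constrained, because the same mean function enters every entry in a row or column of the covariance surface. The estimator exploits this constraint, and it is the source of the gain over the pointwise rate.

The results have several limits. The logarithmic factors in Theorems 2–4 do not match, and the tuning uses $s$, $\beta$ and $c_0$. We do not treat growing $T$, smooth joint densities, or sharp rates on smaller covariance classes.

The restriction $\alpha\le1$ is harmless when $d\le4$, since a Lipschitz mean is then already above the threshold. Smoother means in higher dimensions are not covered. Finally, the theorems describe what any procedure can achieve. They do not analyze the likelihood iterations of [1], and we have not studied finite-sample performance.

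## Appendix A. Proofs of Theorems

### Appendix A.1. Lemmas

**Lemma A1** (Standard facts).

(a) *Let $X_k$ be independent symmetric $D\times D$ matrices with $\|X_k\|\le a$ and $\|\sum\mathrm EX_k^2\|\le w$. For an absolute constant $c>0$ and all $y>0$,*
$$\Pr\Big(\Big\|\sum(X_k-\mathrm EX_k)\Big\|>y\Big)\le2D\exp\{-cy^2/(w+ay)\}.$$

(b) *For an absolute constant $c_*$, a uniformly random $K\times K$ sign matrix has norm at most $c_*\sqrt K$ with probability tending to one.*

(c) *If $\Sigma,\Sigma'\succeq I/2$, then $\mathrm{TV}\{\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\}\le\|\Sigma-\Sigma'\|_F$.*

(d) *For distributions $P,P'$, points $f,f'$ of a Hilbert space and any estimator $\tilde f$,*
$$\mathrm E_P\|\tilde f-f\|^2+\mathrm E_{P'}\|\tilde f-f'\|^2\ge\tfrac12\|f-f'\|^2\{1-\mathrm{TV}(P,P')\}.$$

Part (a) is the matrix Bernstein inequality [13] (Theorem 1.4), and (b) follows from [14] (Theorem 4.4.5). Part (c) follows from Pinsker's inequality, since the symmetrized Kullback–Leibler divergence is at most $2\|\Sigma-\Sigma'\|_F^2$. For (d), integrate the two losses against the smaller of the two densities.

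Lemmas A2–A5 concern the estimator. They assume a model in $\mathcal P$, $\beta\le\beta_1$, and (2).

**Lemma A2.** *Outside an event of probability $O(N^{-2})$, the four groups can be identified with independent Poisson samples of IID vectors $(x_1,x_2,Z_1,Z_2)$. Given the locations, $Z_1$ and $Z_2$ are uniformly sub-Gaussian, and*
$$\mathrm E(Z_j\mid x_1,x_2)=\nu(x_j),\qquad \mathrm E(Z_1Z_2\mid x_1,x_2)=C(t_1,t_2)+\nu(x_1)\nu(x_2).$$
*Here $\nu$ is deterministic, $|\nu|\lesssim h_0^\beta$, and $\nu$ varies by $O(h^\beta)$ on each $h$-cell.*

**Proof of Lemma A2.** Given the cells of the reserve subjects' first locations, their first responses within each cell are IID. Extend them to an infinite IID list for every cell, and also extend the pool of other subjects indefinitely.

Run on the extended data, the first step uses each list entry at most once and produces IID vectors. They have the stated properties with
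$$\nu(x)=\mu(x)-\mathrm E\{\mu(x_1)\mid x_1\text{ lies in the }h_0\text{-cell of }x\}.$$

The extension is needed only if the four sizes total more than $N/2$, or if demand exceeds supply in some cell. The supply is binomial with mean at least $Nh_0/(3c_0)$. The demand is a sum of two Poisson variables with total mean at most $0.08Nh_0/c_0$. Since $Nh_0\ge\ell^2$, Chernoff's inequality and a union bound finish the proof. □

The loss of $\hat C$ is bounded, so from now on we work with the extended data.

Fix $h$ and $v$. For an $h$-cell $Q$, put $q_Q=\Pr(x_v\in Q)$. Different cells contribute independently to (3) and (4), and $Q$ contributes a pair with probability $(1-e^{-\lambda q_Q})^2$. The two subjects of that pair are independent draws conditional on $x_v\in Q$.

Define a weight function, constant on $h$-cells, by
$$\omega(x)=\frac{(1-e^{-\lambda q_Q})^2}{n_hq_Q}\asymp1,\qquad x\in Q.$$
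Writing $\Psi=\Psi(t_1,t_2)$ and $F_Q=\mathrm E\{\Psi\nu(x_{\bar v})\mid x_v\in Q\}$, we obtain
$$A_{hv}:=\mathrm E\hat A_{hv}=\mathrm E\{\omega(x_v)\Psi\Psi^\top\},\qquad
G_{hv}:=\mathrm E\hat G_{hv}=\sum_Q q_Q\,\omega(Q)F_QF_Q^\top.\tag{A1}$$
The eigenvalues of $A_{hv}$ are bounded above and away from zero. Moreover, $n_h\gtrapprox N^2h$, and (2) gives
$$\epsilon_h:=\frac{K}{N\sqrt h}\le N^{-2\beta}.\tag{A2}$$

**Lemma A3.** *There are events $\Omega_1$ and $\Omega_2$ of probability $1-O(N^{-2})$, determined by groups 1–2 and groups 3–4, respectively, such that for all $h$ and $v$,*
$$\|\hat A_{hv}-A_{hv}\|\lessapprox\epsilon_h\quad\text{on }\Omega_1,\qquad 
\|\tilde A_{hv}-A_{hv}\|+\|\tilde G_{hv}-G_{hv}\|\lessapprox\epsilon_h\quad\text{on }\Omega_2.$$

**Proof of Lemma A3.** Truncate the $Z_{ij}$ in (4) at $\pm\ell$. By sub-Gaussianity, the probability of any change and the change in the expectation are both $O(N^{-10})$.

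The summands of $\hat A_{hv}$, $\tilde A_{hv}$ and the truncated $\hat G_{hv}$ have norm $\lessapprox K^2/n_h$. The sum of their expected squares obeys the same bound. This follows from $\|A_{hv}\|\lesssim1$ and
$$(yz^\top+zy^\top)^2\preceq2\|z\|^2yy^\top+2\|y\|^2zz^\top.$$
Lemma A1(a) and a union bound over the $O(\ell)$ scales give the stated bounds, with $\hat G_{hv}$ in place of $\tilde G_{hv}$.

It remains to show that $G_{hv}\in\mathcal K_v$, since then $\|\tilde G_{hv}-G_{hv}\|\le2\|\hat G_{hv}-G_{hv}\|$. Put
$$F(x)=\mathrm E\{\Psi\nu(x_{\bar v})\mid x_v=x\}.$$
A coordinate of $F(x)$ vanishes unless the time coordinate of $x$ lies in the side $Q_v$ of its square. Otherwise it is $O(K\cdot K^{-1}h_0^\beta)$. Hence $\mathrm E\{F(x_v)F(x_v)^\top\}$ is $v$-diagonal, with entries $O(h_0^{2\beta}/K)$. By Jensen's inequality, a constant multiple of this matrix dominates $G_{hv}$. □

**Lemma A4.** *Let $\mathcal E$ be a subspace determined by groups 3 and 4. On $\Omega_2$, with expectation conditional on these groups,*
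$$\mathrm E\Big[1_{\Omega_1}\|\Pi_{\mathcal E}(I-P_{hv})(\hat b_{hv}-b)\|^2\Big]\lessapprox K^{-2s}+\tau+\frac{\dim\mathcal E}{N^2h}.$$

**Proof of Lemma A4.** We omit the subscripts $hv$. We have $\hat b-b=\hat A^{-1}S$, where
$$S=\frac1{n_h}\sum\Psi_i\{Z_{i\bar v}(Z_{iv}-Z_{i'v})-C_K(t_{i1},t_{i2})\}.$$
The cells are independent and $|C_K|\lesssim1$, so
$$\|\operatorname{cov}(S)\|\lesssim n_h^{-1}.\tag{A3}$$
Let $\nu_u(x_v)$ be the conditional mean of $\nu(x_v)$ given its $u$-cell. By Lemma A2,
$$\mathrm ES=\mathrm E\{\omega(x_v)\Psi(C-C_K)\}+\mathrm E\{\omega(x_v)\Psi\,\nu(x_{\bar v})(\nu-\nu_h)(x_v)\}.\tag{A4}$$

*Decomposition of the bias.* Substitute
$$\nu-\nu_h=(\nu-\nu_{h_*})+\sum_{h_*\le u<h}(\nu_u-\nu_{2u}).$$
This writes $\mathrm ES=r_*+\sum_ur_u$, where $r_*$ collects the terms containing $C-C_K$ and $\nu-\nu_{h_*}$.

By the Cauchy–Schwarz inequality and Assumption 2, $\|\mathrm E(\Psi f)\|^2\lesssim\mathrm Ef^2$ for any random variable $f$. Therefore $\|r_*\|^2\lesssim K^{-2s}+\tau$.

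The function $\omega(\nu_u-\nu_{2u})$ is constant on $u$-cells and is $O(u^\beta)$. Applying the Cauchy–Schwarz inequality over these cells and using (A1) gives
$$(y^\top r_u)^2\lesssim u^{2\beta}y^\top G_{uv}y\qquad\text{for all }y.$$
For a unit vector $y$ with $Py=0$, it follows that
$$\Big(y^\top\tilde A^{-1}\sum_ur_u\Big)^2\lessapprox y^\top Hy+\sum_uu^{2\beta}\epsilon_u\lessapprox\tau.$$
The last step uses $y^\top Hy\le\tau$. It also uses $u^{2\beta}\epsilon_u\le h_*^{2\beta}\epsilon_{h_*}\le\tau$, which follows from $2\beta<1/2$ and (A2). Thus
$$\|(I-P)\tilde A^{-1}\mathrm ES\|^2\lessapprox K^{-2s}+\tau.$$

*Remaining terms.* The vector $S$ is independent of groups 3 and 4. By (A3),
$$\mathrm E\|\Pi_{\mathcal E}(I-P)\tilde A^{-1}(S-\mathrm ES)\|^2\lesssim\dim\mathcal E/n_h.$$
Finally, (A2)–(A4) give $\mathrm E\|S\|^2\lessapprox N^{-4\beta}+K^{-2s}$. Hence, by Lemma A3,
$$\mathrm E\big[1_{\Omega_1}\|(\hat A^{-1}-\tilde A^{-1})S\|^2\big]\lessapprox N^{-8\beta}+K^{-2s}.$$
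Since $h_*\ge N^{-2}$, we have $\tau\ge N^{-6\beta}$, which absorbs $N^{-8\beta}$. □

**Lemma A5.** *On $\Omega_2$, we have $\dim\mathcal D_k\lessapprox(h_k/h_*)^{4\beta}$ for $0\le k\le J$. Moreover, $\mathcal D_J=\{0\}$.*

**Proof of Lemma A5.** Write $h=h_k$ and $P_v=P_{hv}$. The matrix $\tilde A_{hv}^{-1}$ is block diagonal, with one bounded $p^2\times p^2$ block for each square. By (5) and the definition of $\mathcal K_v$,
$$\tau P_v\preceq H_{hv}\preceq B_v,$$
where $B_v$ is $v$-diagonal and has entries of size $\lessapprox(hh_0)^{2\beta}/K$.

An entry can be nonzero in both $B_1$ and $B_2$ only if its two indices belong to the same square. There are $O(K^2)$ such entries. Consequently,
$$\|P_1P_2\|_F^2=\operatorname{tr}(P_1P_2)\le\tau^{-2}\operatorname{tr}(B_1B_2)\lessapprox(h/h_*)^{4\beta}.$$

A unit vector $y\in\mathcal D_k$ satisfies $\|(I-P_v)y\|\le1/4$ for both values of $v$, so $\|P_1P_2y\|\ge1/2$. Summing over an orthonormal basis gives $\dim\mathcal D_k\le4\|P_1P_2\|_F^2$.

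At $k=J$, the sum in (5) is empty. Thus $M_J=2I$ and $\mathcal D_J=\{0\}$. □

**Construction for the lower bounds.** Let $\beta<1/4$, and let $L$ be an integer with $1\le L\le2\ell$. For $0\le l\le L$, put
$$\eta_l=\frac{2^{-l}}{N\ell^2},\qquad a_l=\ell^{-3}\eta_l^\beta,\qquad a=(a_0,\dots,a_L)^\top.$$
Define a symmetric matrix, with indices in $\{0,\dots,L\}$, by
$$\Gamma_{lm}=\ell^{-4}\big(1\{l+m=L\}-2^{-\beta}1\{l+m=L-1\}\big).$$
Then $\|\Gamma\|\le2\ell^{-4}$. Because $a_{l+1}=2^{-\beta}a_l$,
$$\Gamma a=\ell^{-4}a_0e_L,\qquad 
\delta:=a^\top\Gamma a=\ell^{-4}a_0a_L=\ell^{-10-4\beta}N^{-2\beta}2^{-\beta L},\tag{A5}$$
where $e_L$ is the last coordinate vector.

Let $\zeta$ be a smooth, centered, stationary Gaussian field on $\mathbb R^d$ with unit variance, whose correlation $r(x)$ vanishes for $\|x\|_\infty\ge1$. White noise convolved with a suitable smooth bump is an example. Let $\xi_0,\dots,\xi_L$ be independent, with $\xi_l$ distributed as $\zeta(\cdot/\eta_l^{1/d})$, and set
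$$\mu(x)=a^\top\xi(x).$$

Fix a kernel $C_0$. Call a symmetric function $\Theta$ on $[0,1]^2$ *admissible* if $|\Theta|\le1$, $\Theta(t,t)=0$, and
$$C_\Theta=C_0-\delta\Theta$$
is a continuous covariance function with $C_\Theta(t,t)\le1/2$. We use Gaussian curves with covariance $C_\Theta$ and $\mathcal N(0,1/2)$ errors.

For $\mathbf x=(x_1,\dots,x_T)$, let $W(\mathbf x)$ be the block matrix with diagonal blocks $I_{L+1}$ and off-diagonal blocks $\Theta(t_j,t_k)\Gamma$. Writing $\varphi_W$ for the $\mathcal N(0,W)$ density, define
$$g^\circ(\mathbf x)=\frac{\varphi_{W(\mathbf x)}}{\varphi_I}\big(\xi(x_1),\dots,\xi(x_T)\big),\qquad z=\int g^\circ(\mathbf x)\,d\mathbf x,\qquad g=g^\circ/z.\tag{A6}$$
This density is exchangeable. The fields serve only as a prior: once they are drawn, $\mu$ and $g$ are fixed parameters.

Two observations are *linked* if their locations are at sup-distance less than $\eta_0^{1/d}$. The *depth* of a link is the largest $l\le L$ for which the distance is less than $\eta_l^{1/d}$. The connected components under links are called *clusters*.

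Form a bipartite multigraph in which each observation is an edge between its subject and its cluster. Let $\mathcal F$ be the set of designs for which this multigraph is a forest. For observations $o$ and $o'$, put
$$R_{oo'}=\operatorname{diag}\big(r\{(x_o-x_{o'})/\eta_l^{1/d}\}:0\le l\le L\big).$$

**Lemma A6.** *Fix a design in $\mathcal F$, with any number of subjects. Then $\mathrm E\prod_ig^\circ(\mathbf x_i)=1$. Under the law tilted by this product, the vectors $\xi(x_o)$ are jointly centered Gaussian. Within a cluster, their cross-covariances are $R_{oo'}$, and different trees are independent.*

*Suppose the path from the cluster of $o$ to that of $o'$ traverses $k\ge1$ subjects, entering the $j$th at observation $o_j$ and leaving it at $o_j'$. Then*
$$\operatorname{cov}\{\xi(x_o),\xi(x_{o'})\}
=\Big\{\prod_{j=1}^k\Theta(t_{o_j},t_{o_j'})\Big\}
R_{oo_1}\Gamma R_{o_1'o_2}\Gamma\cdots\Gamma R_{o_k'o'}.\tag{A7}$$

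**Proof of Lemma A6.** Before tilting, different clusters are independent. Add the subjects one at a time.

By the forest property, the observations of a new subject $i$ lie in different current components. Their field values are therefore independent standard Gaussian vectors. In the component containing $x_{ij}$, write
$$\xi(x_o)=\operatorname{cov}\{\xi(x_o),\xi(x_{ij})\}\,\xi(x_{ij})+\text{residual}.$$
The residuals are jointly independent of $(\xi(x_{ij}))_{j\le T}$.

The factor $g^\circ(\mathbf x_i)$ has mean one. It changes the law of $(\xi(x_{ij}))_{j\le T}$ to $\mathcal N(0,W(\mathbf x_i))$ and leaves the residuals unchanged. Each old component keeps its law, because the diagonal blocks of $W$ are identities. The new covariances between components are those in (A7). □

Using the covariances of Lemma A6, define, for designs in $\mathcal F$,
$$(\Sigma_\Theta)_{oo'}=a^\top\operatorname{cov}\{\xi(x_o),\xi(x_{o'})\}a+C_\Theta(t_o,t_{o'})1\{\text{same subject}\}+\tfrac121\{o=o'\}.\tag{A8}$$
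In particular, $\Sigma_\Theta\succeq I/2$.

**Lemma A7.** *For every admissible $\Theta$, there is a mixture $\bar P_\Theta$ of $N$-subject models satisfying Assumptions 1–3, all with covariance $C_\Theta$, whose density is within $o(1)$ in $L^1$ of*
$$1_{\mathcal F}(\mathbf x_1,\dots,\mathbf x_N)\,\varphi_{\Sigma_\Theta}(y).$$
*The bound is uniform in $\Theta$ and $L$.*

**Proof of Lemma A7.**

*Parameter bounds.* Apply the Borell–TIS inequality [15] (Theorem 2.1.1) on unit cubes and take a union bound. With probability $1-o(1)$,
$$|\xi_l|+\eta_l^{1/d}\|\nabla\xi_l\|\le\ell\quad\text{on }[0,1]^d\text{ for all }l.\tag{A9}$$
On this event, the $\alpha$-Hölder norm of $\mu$ is $O\{(L+1)\ell^{-2}\}=o(1)$. For all field values,
$$|\log g^\circ(\mathbf x)|\lesssim\ell^{-4}\Big\{L+1+\sum_j\|\xi(x_j)\|^2\Big\}.\tag{A10}$$
Thus $g^\circ=1+o(1)$ uniformly under (A9).

*Normalization.* Each $\|\xi(x_j)\|^2$ is $\chi^2_{L+1}$. By (A10) and Hölder's inequality, $\mathrm E\,g^\circ(\mathbf x)^2\lesssim1$ for every $\mathbf x$.

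Let $\mathcal S$ be the set of $\mathbf x$ with no internal link. Its complement has measure $O(\eta_0)$. For $\mathbf x,\mathbf x'\in\mathcal S$ with at most one link between them, Lemma A6 gives
$$\mathrm E\{g^\circ(\mathbf x)-1\}\{g^\circ(\mathbf x')-1\}=0.$$
The remaining pairs in $\mathcal S^2$ have measure $O(\eta_0^2)$. Hence $\mathrm E|z-1|\lesssim\eta_0$.

Let $\Omega$ be the event that (A9) holds and $|z-1|\le1/(N\ell)$. Then $\Pr(\Omega)\to1$, and Assumptions 1–3 hold on $\Omega$. Define $\bar P_\Theta$ by drawing the fields conditionally on $\Omega$.

*The design is a forest with high probability.* Join observations by links and, separately, by edges between observations of the same subject. Outside $\mathcal F$, this multigraph has a cycle using both kinds of edge.

A shortest such cycle visits each of its subjects once, through one observation or two consecutive ones. Otherwise a within-subject chord would shorten it. If the cycle visits $k$ subjects, it has $k$ links, and these links form disjoint paths. Since $g\le2$ on $\Omega$,
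$$\bar P_\Theta(\mathcal F^c)\le\sum_{k\ge1}(2NT^2\,2^d\eta_0)^k=o(1).$$

*Comparison of densities.* On $\Omega$, we have $z^{-N}=1+o(1)$. After using this bound, drop the indicator of $\Omega$ from the mixture density and apply Lemma A6. The mixture density is then at most $(1+o(1))\varphi_{\Sigma_\Theta}$ on $\mathcal F$. It has mass $1-o(1)$ there, while $1_{\mathcal F}\varphi_{\Sigma_\Theta}$ has mass at most one. The claim follows. □

**Lemma A8.** *Let $\Theta$ and $\Theta'$ be admissible for the same $C_0$, and let $V$ be the area of $\{\Theta\ne\Theta'\}$. Then*
$$\mathrm{TV}(\bar P_\Theta,\bar P_{\Theta'})\lesssim o(1)+(NV2^{-L}a_0^4)^{1/2}.\tag{A11}$$
*If $\Theta'=-\Theta$, then*
$$\mathrm{TV}(\bar P_\Theta,\bar P_{\Theta'})\lesssim o(1)+(NV2^{-L}a_0^2a_L^2)^{1/2}.\tag{A12}$$

**Proof of Lemma A8.** By Lemmas A7 and A1(c), it suffices to bound
$$\mathrm E\big[1_{\mathcal F}\|\Sigma_\Theta-\Sigma_{\Theta'}\|_F^2\big]$$
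under the uniform design.

*Entries that can differ.* The diagonal entries do not depend on $\Theta$, since $\Theta(t,t)=0$. For two observations of one subject, (A8) equals $\delta\Theta+C_\Theta=C_0$. Entries within one cluster, or between different trees, do not depend on $\Theta$ either.

Every other entry comes from a path in (A7), with scalar factor
$$w=a^\top R_0\Gamma R_1\Gamma\cdots\Gamma R_ka,\qquad |w|\le\|a\|^2\lesssim a_0^2.$$
If $w\ne0$, each $R_j$ corresponds to a link, except that $R_0=I$ when $o=o_1$ and $R_k=I$ when $o'=o_k'$.

The entry thus determines a *chain* of $q\ge1$ links joining $q+1$ distinct subjects. Different links of the chain use disjoint pairs of observations. The entry can differ between the two models only if the time pair of some traversed subject lies in $\{\Theta\ne\Theta'\}$. Call such a chain *marked*.

*Counting chains.* Conditionally on one endpoint of a potential link,
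$$\mathrm E\big[2^{\rm depth}1\{\text{linked}\}\big]\le2^d(L+1)\eta_0\lesssim(N\ell)^{-1}.$$
There are at most $(NT^2)^{q+1}$ labeled chains with $q$ links, and at most $q+1$ choices of the marking subject.

Condition on that subject's locations. The links are then independent, and each has at least one free endpoint. By Markov's inequality, the expected number of marked chains of total depth at least $m$ is bounded by
$$V2^{-m}\sum_{q\ge1}(q+1)(NT^2)^{q+1}\Big(\frac{c}{N\ell}\Big)^q\lesssim NV2^{-m}.\tag{A13}$$

*Depth required for a nonzero entry.* The matrix of a link vanishes at all indices greater than its depth. If $R_j$ and $R_{j+1}$ both come from links, then $R_j\Gamma R_{j+1}\ne0$ requires their depths to total at least $L-1$. If one of them is an identity at an end of the path, (A5) forces the other to have depth $L$.

Every chain with $w\ne0$ therefore has total depth at least $L-1$. Combining this with (A13) and $w^2\lesssim a_0^4$ proves (A11).

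*The case $\Theta'=-\Theta$.* Only odd values of $k$ contribute. For $k=1$, the factor $w$ is a sum of at most $2L+1$ terms, each bounded by $\delta$ in absolute value. Thus $|w|\lesssim a_0a_L$, and these chains contribute $O(NV2^{-L}a_0^2a_L^2)$.

For $k\ge3$, apply the depth argument to $(R_0,R_1)$ and to $(R_2,R_3)$. The total depth is at least $2L-2$, so these chains contribute $O(NV2^{-2L}a_0^4)$. Since $2^{-L}a_0^2\le a_L^2$, this proves (A12). □

### Appendix A.2. Proofs

**Proof of Theorem 1.** Let $n=\lfloor N/2\rfloor$ and $K=\lceil N^{1/(2s+2)}\rceil$. Define
$$\hat A=\frac1n\sum_{i\le n}\Psi_i\Psi_i^\top,\qquad
\hat m=\frac1n\sum_{i\le n}\{\Psi_iY_{i1}Y_{i2}-\Psi(t_{i1},t_{n+i,2})Y_{i1}Y_{n+i,2}\}.$$
By independence of the visits, $(x_{i1},x_{i2})$ and $(x_{i1},x_{n+i,2})$ have the same law. The mean therefore cancels, and $\mathrm E\hat m=\mathrm E(\Psi C)$. It follows that
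$$\mathrm E\|\hat m-\hat Ab\|^2\lesssim K^{-2s}+K^2/N.$$

By Lemma A1(a), $\hat A\succeq I/(2c_0)$ with probability $1-O(N^{-2})$. On this event, use $\Psi^\top\hat A^{-1}\hat m$ as the estimator, and otherwise use zero. Its risk is $O(N^{-s/(s+1)})$.

The lower bound is part (i) of the proof of Theorem 3. □

**Proof of Theorem 2.** Decreasing $\alpha$ enlarges $\mathcal P$, so we may assume $\beta\le\beta_1$. Work on $\Omega_1\cap\Omega_2$. Let $\Delta_k$ be the distance from $b-b^{[k]}$ to $\mathcal D_k$, so that $\Delta_{-1}=0$.

Decompose
$$b-b^{[k-1]}=y'+y''+y^\perp,\qquad y'\in\mathcal D_k,\quad y''\in\mathcal E_k,\quad y^\perp\perp\mathcal D_{k-1}.$$
By the definition of these subspaces, $\Lambda_kM_ky'=0$ and $\Lambda_kM_ky''=y''$. Hence (6) gives
$$b-b^{[k]}=y'+(I-\Lambda_kM_k)y^\perp-\Lambda_k\sum_v(I-P_{h_kv})(\hat b_{h_kv}-b).$$
Since $\|\Lambda_k\|\le16$ and $\|M_k\|\le2$,
$$\Delta_k\le33\Delta_{k-1}+16\sum_v\|\Pi_{\mathcal E_k}(I-P_{h_kv})(\hat b_{h_kv}-b)\|.\tag{A14}$$

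The subspaces depend only on groups 3 and 4, so Lemma A4 applies. Its dimension term is $O(K^2/N)$ at $k=0$. For $k\ge1$, Lemma A5 and $\mathcal E_k\subset\mathcal D_{k-1}$ give
$$\frac{\dim\mathcal E_k}{N^2h_k}\lessapprox\frac{2^{4\beta m_{k-1}-m_k}}{N^2h_*}\le\frac{2}{N^2h_*}.$$

Because $J=O(\log\log N)$, iterating (A14) costs only a power of $\ell$. Also, $\Delta_J=\|b-b^{[J]}\|$. Truncation does not increase the loss, and the exceptional events contribute $O(N^{-2})$. Therefore
$$\mathrm E\|\hat C-C\|_{L^2}^2\lessapprox K^{-2s}+\frac{K^2}{N}+\Big(\frac{h_*}{N}\Big)^{2\beta}+\frac1{N^2h_*}.$$
By (8), the right side is at most a constant multiple of
$$K^{-2s}+K^2/N+K^{4\beta}N^{-2\beta(3-4\beta)}+N^{-6\beta/(1+2\beta)}.$$
Now $K\asymp N^{\varrho/(2s)}$, and $\varrho$ is at most each of the three expressions in (7). Hence every term is $O(N^{-\varrho})$. □

**Proof of Theorem 3.** Let $\phi_1,\dots,\phi_{2K}$ be rescaled copies of a smooth bump with values in $[0,1]$ and maximum one, supported inside successive intervals of length $1/(2K)$. For a $K\times K$ sign matrix $\theta$ and $\delta>0$, put
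$$\Theta_\theta=\sum_{j,k\le K}\theta_{jk}(\phi_j\otimes\phi_{K+k}+\phi_{K+k}\otimes\phi_j),\qquad
C_0=c_*\delta\sqrt K\sum_{j\le2K}\phi_j\otimes\phi_j.$$

If $\|\theta\|\le c_*\sqrt K$, then $C_\theta=C_0-\delta\Theta_\theta$ is positive semidefinite. Its $L^2$ norm is $O(\delta)$, and its derivatives of order $p$ have $L^2$ norm $O(\delta K^p)$. Its approximation error at any resolution $K'$ is therefore
$$O\big(\delta\min\{1,(K/K')^p\}\big)=O(\delta K^sK'^{-s}).$$
If $\delta K^s$ is sufficiently small, Assumption 4 holds and $C_\theta(t,t)\le1/2$.

We use Assouad's argument [16], with $K\to\infty$. For each entry $(j,k)$, pair the sign matrices that differ only in that entry. By Lemma A1(b), both members satisfy the norm bound in a fraction $1-o(1)$ of the pairs.

Suppose that the data distributions of every such pair have total variation distance at most $1/2$. Apply Lemma A1(d) on the support of $\phi_j\otimes\phi_{K+k}$, where the squared separation is of order $\delta^2K^{-2}$. Summing over the entries and averaging over $\theta$ gives a risk of order at least $\delta^2$.

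*(i) The first exponent.* Take $\mu=0$, $g=1$, Gaussian curves and $\mathcal N(0,1/2)$ errors. Set
$$K=\lceil N^{1/(2s+2)}\rceil,\qquad\delta=cK^{-s}.$$
By Lemma A1(c), neighboring distributions are at distance $O\{(N\delta^2K^{-2})^{1/2}\}=O(c)$. A small $c$ gives the lower bound $N^{-s/(s+1)}$. These models belong to both $\mathcal P$ and $\mathcal P_{\rm ind}$.

*(ii) The second exponent.* Let $\beta<\beta_1$. Use the mixtures of Lemma A7, with $\delta$ given by (A5) and
$$K=\lceil N^{\beta(3-4\beta)/(s+2\beta)}\rceil,\qquad 
L=\lceil\log_2(N^{1-4\beta}/K^2)\rceil.$$
The identity
$$(1-4\beta)(s+2\beta)-2\beta(3-4\beta)=s-4\beta(s+1)>0$$
shows that $1\le L\le2\ell$. By (A5),
$$\delta\asymp\ell^{-10-4\beta}N^{-\beta(3-4\beta)}K^{2\beta}\asymp\ell^{-10-4\beta}K^{-s}.$$

Neighboring functions $\Theta_\theta$ differ on an area $V\lesssim K^{-2}$. Since $a_0\le\ell^{-3}N^{-\beta}$, the bound (A11) tends to zero. The minimax risk is thus at least a constant multiple of
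$$\delta^2\gtrapprox N^{-2s\beta(3-4\beta)/(s+2\beta)}.$$

*(iii) The third exponent.* Again let $\beta<\beta_1$. Take two bumps $\phi,\phi'$ of height one and width $1/K$ with disjoint supports, where $K^2<N^{1-4\beta}$. Put
$$\Theta=\phi\otimes\phi'+\phi'\otimes\phi,\qquad C_0=\delta(\phi\otimes\phi+\phi'\otimes\phi').$$
Both $\Theta$ and $-\Theta$ are admissible, since
$$C_{\pm\Theta}=\delta(\phi\mp\phi')\otimes(\phi\mp\phi').\tag{A15}$$
Choose
$$L=\Big\lceil\frac{\log_2(N^{1-4\beta}/K^2)}{1+2\beta}\Big\rceil.$$
Then the bound (A12) tends to zero, and
$$\delta\asymp\ell^{-10-4\beta}(K^2/N^3)^{\beta/(1+2\beta)}.\tag{A16}$$
For $K=2$, Assumption 4 holds and the squared $L^2$ separation is of order $\delta^2$. Lemma A1(d) gives a risk $\gtrapprox N^{-6\beta/(1+2\beta)}$.

The three bounds cover all cases of (7). □

**Proof of Theorem 4.** The two expressions defining $\varrho_0$ are equal at $\beta=\beta_1$, and the second increases with $\beta$.

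*Upper bound.* We may assume $\beta\le\beta_1$. Take $K=\lceil N^{\varrho_0/(2s)}\rceil$, and let $h$ be the smallest dyadic number that is at least $K^2N^{\varrho_0-2}$. Since $4\beta\le\varrho_0\le s/(s+1)$, condition (2) holds with $h_*=h$.

Use the truncated estimator $\Psi(t,t')^\top\hat b_{h2}$. Only the block of the square containing $(t,t')$ is involved, and the Hölder condition gives $\|C-C_K\|_\infty\lesssim K^{-s}$.

By (A4), this block of $\mathrm ES$ has norm $O[K^{-1}\{K^{-s}+(h_0h)^\beta\}]$. By (A3), its total variance is $O(1/n_h)$. Since $\|\Psi\|\lesssim K$, Lemma A3 bounds the mean squared error, up to logarithmic factors, by
$$K^{-2s}+(h/N)^{2\beta}+\frac{K^2}{N^2h}\lesssim N^{-\varrho_0}.$$

*Lower bound.* Use (A15) with bumps that peak at $t$ and $t'$. These covariances have Hölder norm $O(\delta K^s)$ and differ by $2\delta$ at $(t,t')$.

For $\beta\ge\beta_1$, take $\mu$, $g$, $K$ and $\delta$ as in part (i) above. The same total variation bound and Lemma A1(d) give $N^{-s/(s+1)}$.

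For $\beta<\beta_1$, take $K=\lceil N^{3\beta/(s+2\beta+2s\beta)}\rceil$ in part (iii). This is allowed because
$$(1-4\beta)(s+2\beta+2s\beta)-6\beta=(1+2\beta)\{s-4\beta(s+1)\}>0.$$
Now (A16) gives $\delta\asymp\ell^{-10-4\beta}K^{-s}$, so Lemma A1(d) gives a risk $\gtrapprox N^{-\varrho_0}$.

*Strict inequality.* Let $\beta<\beta_1$. Then $\varrho_0<s/(s+1)$ and $\varrho_0<6\beta/(1+2\beta)$. It is also smaller than the middle expression in (7), because
$$(3-4\beta)(s+2\beta+2s\beta)-3(s+2\beta)=2\beta\{s-4\beta(s+1)\}>0.$$
Hence $\varrho_0<\varrho$. □

## References

1. Ran, M.; Yang, Y. Optimal estimation of large functional and longitudinal data by using functional linear mixed model. *Mathematics* **2022**, *10*.
2. Berger, M.; Holzmann, H. Optimal rates for estimating the covariance kernel from synchronously sampled functional data. *arXiv* **2024**, arXiv:2407.13641.
3. Yao, F.; Müller, H.-G.; Wang, J.-L. Functional data analysis for sparse longitudinal data. *J. Am. Stat. Assoc.* **2005**, *100*, 577–590.
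4. Li, Y.; Hsing, T. Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Stat.* **2010**, *38*, 3321–3351.
5. Zhang, X.; Wang, J.-L. From sparse to dense functional data and beyond. *Ann. Stat.* **2016**, *44*, 2281–2321.
6. Yan, S.; Yao, F. Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. *arXiv* **2026**, arXiv:2611.24228.
7. Wang, L.; Brown, L.D.; Cai, T.T.; Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Ann. Stat.* **2008**, *36*, 646–664.
8. Shen, Y.; Gao, C.; Witten, D.; Han, F. Optimal estimation of variance in nonparametric regression with random design. *Ann. Stat.* **2020**, *48*, 3589–3618.
9. Aronow, P.M.; Lopatto, P. Nearly-minimax variance estimation under rough random design. *arXiv* **2026**, arXiv:2607.13170.
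10. Newey, W.K.; Robins, J.M. Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv* **2018**, arXiv:1801.09138.
11. Robins, J.; Tchetgen Tchetgen, E.; Li, L.; van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.* **2009**, *3*, 1305–1321.
12. Diggle, P.J.; Menezes, R.; Su, T. Geostatistical inference under preferential sampling. *J. R. Stat. Soc. Ser. C* **2010**, *59*, 191–232.
13. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
14. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
15. Adler, R.J.; Taylor, J.E. *Random Fields and Geometry*; Springer: New York, NY, USA, 2007.
16. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
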